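\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{col}{Corollary}
\newtheorem{mydef}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{The Exact-Repair Capacity of MDS Codes\\ in Packet Erasure Networks without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a storage node fails, some of the packets sent to its replacement may be lost. We study the exact repair of one node of an $(n,k)$ MDS code, $n>k\ge2$, over direct links without feedback. Each surviving node sends finitely many packets, whose length is unrestricted. Repair must succeed whenever the numbers of packets delivered by the links form a vector in a prescribed set, whichever packets these are. For every such set we determine the largest repairable node size: it is the value of an explicit linear program. The converse covers nonlinear codes. It is met by linear codes that align interference without knowing the erasures. On lossless links, exact and functional repair of MDS codes are known to be equally efficient. We show that erasures destroy this equivalence, and that the worst-case ratio of the two capacities is $\ln\min\{k,n-k\}+O(1)$. We also obtain the capacity when erasures are independent with unknown probabilities. For i.i.d.\ erasures with a known probability, we find the optimal exponent of the probability of repair failure.
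\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{distributed} storage system spreads coded pieces of a file over many nodes and replaces the nodes that fail. The new node is built from packets sent by the surviving nodes, called helpers. In a wireless, mobile or congested network, some of these packets never arrive.

Gerami, Xiao, Li, Fischione and Lin \cite{Gerami} asked how much repair traffic is then needed. They answered the question for functional repair, a known erasure probability and an unbounded number of packets. For finitely many packets they optimized one family of schemes, in which a link that delivers too few packets contributes nothing. This leaves open what the best scheme can do. The question is most delicate for exact repair, where the lost content itself must be restored.

Efficient exact repair of a maximum distance separable (MDS) code relies on interference alignment: the unwanted parts of the symbols from different helpers must cancel. A helper that cannot foresee the erasures therefore faces a conflict. If it sends redundant packets, then the aligned symbols survive losses, but a good link is wasted. If it sends independent packets, then a good link is fully used, but the packets that survive on different bad links need not align.

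We resolve this conflict exactly. Throughout, the storage code is an $(n,k)$ MDS code with $n>k\ge 2$, one node is repaired at a time, and the links are direct and have no feedback. Packets may be arbitrarily long, and node sizes are measured in packets. The results are as follows.
\begin{itemize}
\item For any finite numbers of transmitted packets, and any requirement that depends only on how many packets each link delivers, the largest repairable node size is the value of an explicit linear program (Theorem~\ref{thm:main}). The codes are not assumed to be linear.
\item In the worst case over such requirements, exact repair needs $\ln\min\{k,n-k\}+O(1)$ times the bandwidth per stored bit of functional repair. The factor exceeds one whenever $n-k\ge2$ (Theorem~\ref{thm:gap}). On lossless links there is no such penalty \cite{Cadambe,YeBarg}.
\item The same formula gives the capacity for independent erasures of unknown probabilities (Corollary~\ref{col:compound}). For i.i.d.\ erasures of known probability, exact repair attains the cut-set bound on the exponent of the failure probability (Theorem~\ref{thm:exp}). Near capacity, this is $n-k$ times the exponent of the schemes of \cite{Gerami} applied to MDS codes.
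\end{itemize}

Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:cap} establishes the capacity, and Section~\ref{sec:gap} compares it with functional repair. Section~\ref{sec:prob} treats random erasures, and Section~\ref{sec:con} concludes. The code constructions are in the Appendix.

\section{Background}\label{sec:back}
An $(n,k)$ MDS code stores a file of size $k\alpha$ on $n$ nodes of size $\alpha$, so that any $k$ nodes determine the file. \emph{Functional repair} may give the new node any content that preserves this property. \emph{Exact repair} must reproduce the lost content. If $d$ helpers deliver $\beta$ packets each, the cut-set bound of Dimakis \emph{et al.} \cite{Dimakis} reads
\begin{equation}\label{eq:cut}
\alpha\le(d-k+1)\beta .
\end{equation}
Functional repair attains this bound. Exact repair attains it asymptotically \cite{Cadambe}, and the explicit codes of Ye and Barg \cite{YeBarg} attain it with equality for all $d$ at once. Exact repair is known to be weaker than functional repair when nodes store more than the minimum \cite{Tian14,Tian26}, and for scalar linear codes \cite{ShahIA}. The gap found here occurs at minimum storage and for arbitrary alphabets.

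Unequal and variable downloads have also been studied. For functional repair, see \cite{ShahFlex,Wang,Aggarwal}. With unequal downloads, the right side of \eqref{eq:cut} becomes the sum of the $d-k+1$ smallest downloads. Exact repair attains this bound when each helper knows how much it will deliver \cite{LiMow,Patra}. The flexible codes of \cite{LiWang}, like the secret sharing schemes of \cite{Huang,Bitar}, let the receiver read a prescribed part of each node, depending on how many nodes respond. The codes of \cite{Rashmi,YeBarg} tolerate the loss or corruption of entire helper messages. Our problem differs from these exact-repair settings because the channel chooses an arbitrary subset of the packets on every link.

Several of our tools have earlier sources. The storage code is that of Ye and Barg \cite{YeBarg}, with more evaluation points per node; our contribution is its repair scheme. Dividing packets into layers with different decoding thresholds is the idea of priority encoding \cite{PET} and multilevel diversity coding \cite{Roche}. Optimality for a single sender follows there from Han's inequality \cite{Han}. Our converse starts from the same concavity, but needs a new inequality for several dependent senders. Our layers are arrays, as in product codes \cite{Elias}, with each direction encoded by a different helper. They remain useful below their decoding thresholds.

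We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$, and $\ee_j$ is the $j$th unit vector. Table~\ref{tab} lists the main symbols.

\begin{table}[t]
\caption{Notations}\label{tab}
\centering
\begin{tabular}{cl}
\hline\hline
Symbol & Definition\\
\hline
$N,\ m,\ r$ & $n-1,\ k-1,\ n-k$, so that $N=m+r$\\
$\alpha$ & node size, in packets\\
$t_j,\ T$ & packets sent by helper $j$, and $\sum_j t_j$\\
$x_j$ & packets received from helper $j$\\
$\cB$ & $\prod_{j=1}^N\{0,1,\dots,t_j\}$\\
$\cS$ & vectors $x$ for which repair must succeed\\
$C(\cS),\ F(\cS)$ & exact and functional repair capacities\\
\hline
\end{tabular}
\end{table}

\section{Exact repair in erasure networks}\label{sec:cap}
\subsection{Problem formulation}
An MDS code is a set of $|\mathcal A|^k$ words in $\mathcal A^n$ in which any $k$ coordinates determine the word. The stored word is uniformly distributed, so any $k$ nodes are independent and uniform. Packets lie in a finite alphabet $\mathcal X$, and entropies are taken to base $|\mathcal X|$. The node size is $\alpha=\log|\mathcal A|/\log|\mathcal X|$. The designer chooses both alphabets.

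When a node fails, denote its content by $W_0$ and label the helpers $1,\dots,N$ in their original order. Helper $j$ sends $t_j\ge1$ packets. Each is an arbitrary function of the helper's content and of the identity of the failed node. The repair-bandwidth is $T=\sum_jt_j$.

A \emph{pattern} $E=(E_1,\dots,E_N)$, with $E_j\subseteq[t_j]$, lists the packets that arrive. Its \emph{profile} is
\[
x(E)=(|E_1|,\dots,|E_N|)\in\cB .
\]
The new node sees $E$ and the received packets $X_E$. The helpers learn nothing about $E$. Repair \emph{succeeds on} $E$ if $W_0$ is a function of $X_E$.

\begin{mydef}
A node size $\alpha$ is achievable for $\cS\subseteq\cB$ if some MDS code of that node size has, for every failed node, a repair scheme that succeeds on every $E$ with $x(E)\in\cS$.
\end{mydef}

The set $\cS$ is arbitrary. For instance, it can express limits on the losses per link or in total, link outages, or unions of such conditions. Maximizing $\alpha$ is the same as minimizing the bandwidth $T/\alpha$ per repaired bit.

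\subsection{The capacity}
A \emph{type} is a vector of thresholds $\tau\in(0,\infty]^N$. Put $\pi(y,\theta)=\min\{y/\theta,1\}$, with $y/\infty=0$. Given $\tau$ and $x\in[0,\infty)^N$, let $B_1,\dots,B_N$ be independent Bernoulli variables with $\Pr(B_j=1)=\pi(x_j,\tau_j)$, and define
\begin{equation}\label{eq:phi}
\varphi_\tau(x)=\Ex\,(B_1+\dots+B_N-m)^+ .
\end{equation}

\begin{mydef}
A layering is a finite nonnegative measure $a$ on types such that $\int\tau_j^{-1}\,da(\tau)\le1$ for every $j\in[N]$. For a nonempty set $\cS\subseteq[0,\infty)^N$, let
\[
\Phi_a(x)=\int\varphi_\tau(x)\,da(\tau),\qquad
C(\cS)=\sup_a\,\inf_{x\in\cS}\Phi_a(x).
\]
\end{mydef}

In the optimal code, a layer of type $\tau$ and mass $a_\tau$ holds $a_\tau$ units of repair data at each helper with $\tau_j<\infty$. Helper $j$ encodes them so that any $\tau_j$ packets suffice, which occupies a fraction $a_\tau/\tau_j$ of each packet. The layer then supplies $a_\tau\varphi_\tau(x)$ units of equations in the lost content.

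A type is \emph{integral} if $\tau_j\in[t_j]\cup\{\infty\}$ for all $j$ and some $\tau_j$ is finite. It is \emph{constant} if all $\tau_j$ are equal. A layering is integral if it is supported on integral types.

\begin{thm}[Exact-repair capacity]\label{thm:main}
Let $n>k\ge2$ and let $\cS\subseteq\cB$ be nonempty. The largest node size achievable for $\cS$ is $C(\cS)$, and a linear code attains it. It is the value of the following linear program, in which $\tau$ ranges over the integral types:
\begin{equation}\label{eq:LP}
\begin{aligned}
\max_{\alpha,\ a_\tau\ge0}\quad&\alpha\\
\text{subject to:}\quad&\textstyle\sum_\tau a_\tau\varphi_\tau(x)\ge\alpha, &&x\in\cS,\\
&\textstyle\sum_\tau a_\tau/\tau_j\le1,&&j\in[N].
\end{aligned}
\end{equation}
If all $t_j$ equal $t$ and $\cS$ is invariant under permutations of the links, the $t$ constant integral types suffice.
\end{thm}

As an example, take $(n,k)=(4,2)$ and $t=2$. Suppose that the network erases either one packet on every link, or both packets on one link. Then $\cS$ consists of $(1,1,1)$ and the permutations of $(2,2,0)$. The cut-set bound allows $\alpha=2$ in both cases. With the constant thresholds $1$ and $2$, program \eqref{eq:LP} becomes
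\[
\max_{a_1+a_2/2\le1}\ \min\Big\{2a_1+\tfrac58a_2,\ a_1+a_2\Big\}=\frac{11}{7},
\]
attained at $(a_1,a_2)=(3/7,8/7)$. The term $\frac58a_2$ comes from a layer that cannot be decoded on any link. Discarding that term would give only $4/3$.

We shall use three elementary properties.
\begin{itemize}
\item[(P1)] $\Phi_a$ is nondecreasing in each coordinate, and $|\Phi_a(x)-\Phi_a(y)|\le\|x-y\|_1$. Indeed, \eqref{eq:phi} is affine in each $\pi(x_j,\tau_j)$, with slope in $[0,1]$.
\item[(P2)] $C(c\,\cS)=c\,C(\cS)$ for $c>0$. To see this, multiply all thresholds and masses by $c$.
\item[(P3)] $\varphi_\tau(x)\ge\big(\sum_j\pi(x_j,\tau_j)-m\big)^+$, by Jensen's inequality.
\end{itemize}

\subsection{An upper bound for all codes}
The next lemma is the core of the converse. In its application, $h_j$ measures the information received from helper $j$, and $g$ measures the total interference. The lemma finds the least interference compatible with given $h_1,\dots,h_N$, for all profiles simultaneously.

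\begin{lem}[Least interference]\label{lem:ext}
Let $g:\cB\to\mathbb R$ be nondecreasing and concave in each coordinate separately, with $g(0)=0$. Put $h_j(y)=g(y\ee_j)$. Suppose that $h_j(1)\le1$ for all $j$, and that $g(x)=\sum_jh_j(x_j)$ whenever $x$ has at most $m$ nonzero coordinates. Then some integral layering $a$ satisfies
\begin{equation}\label{eq:ext}
\sum_{j=1}^Nh_j(x_j)-g(x)\le\Phi_a(x)\quad\text{for all }x\in\cB .
\end{equation}
If the $t_j$ are equal and the $h_j$ are equal, then $a$ can be supported on constant types.
\end{lem}

\begin{proof}
We first construct $a$. Let $\delta_{j,i}=h_j(i)-h_j(i-1)$ for $i\in[t_j]$, and let $\delta_{j,t_j+1}=0$. The numbers $b_{j,i}=i(\delta_{j,i}-\delta_{j,i+1})$ are nonnegative, because $h_j$ is concave and nondecreasing. Comparing increments gives
\begin{equation}\label{eq:h}
h_j(y)=\sum_{i=1}^{t_j}b_{j,i}\,\pi(y,i),\qquad y=0,\dots,t_j.
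\end{equation}
Put $u_j(y)=\sum_{i\le y}b_{j,i}$ and $U=\max_ju_j(t_j)$. For $0<u\le U$, define
\[
\tau_j(u)=\min\{i\in[t_j]:u\le u_j(i)\},
\]
where $\min\emptyset=\infty$. Thus, for $y\in[t_j]$,
\begin{equation}\label{eq:quant}
\tau_j(u)\le y\iff u\le u_j(y).
\end{equation}
Let $a$ be the image of Lebesgue measure on $(0,U]$ under $u\mapsto\tau(u)$. The set where $\tau_j(u)=i$ has length $b_{j,i}$. Hence \eqref{eq:h} becomes
\begin{equation}\label{eq:h2}
h_j(y)=\int_0^U\pi(y,\tau_j(u))\,du .
\end{equation}
At $y=1$ this gives $\int\tau_j^{-1}da=h_j(1)\le1$, so $a$ is an integral layering. If all $h_j$ coincide, every $\tau(u)$ is constant.

With the variables $B_j$ of \eqref{eq:phi}, define
\[
\Gamma_\tau(x)=\Ex\min\Big\{\sum_jB_j,\,m\Big\},\quad
g^*(x)=\int_0^U\Gamma_{\tau(u)}(x)\,du .
\]
Since $\varphi_\tau(x)+\Gamma_\tau(x)=\sum_j\pi(x_j,\tau_j)$, equation \eqref{eq:h2} gives $\Phi_a(x)=\sum_jh_j(x_j)-g^*(x)$. It remains to prove that $g\ge g^*$.

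We use induction on the size of the support of $x$ and, for a fixed size, downward induction on $\sum_jx_j$. If the support has size at most $m$, then both $g(x)$ and $g^*(x)$ equal $\sum_jh_j(x_j)$.

Otherwise, choose $j$ in the support with the \emph{smallest} value of $u_j(x_j)$. Let $x^0$ be $x$ with coordinate $j$ set to zero. Consider $\Gamma_{\tau(u)}(x^0+y\ee_j)$ as a function of $y$. There are two cases.
\begin{itemize}
\item[(i)] Suppose $u\le u_j(x_j)$. By \eqref{eq:quant} and the choice of $j$, every $i\ne j$ in the support has $\tau_i(u)\le x_i$, and so $B_i=1$. There are at least $m$ such indices. The function is therefore identically $m$.
\item[(ii)] Suppose $u>u_j(x_j)$. Then $\tau_j(u)\ge x_j+1$, so the function is affine on $0\le y\le x_j+1$. If $x_j=t_j$, then $\tau_j(u)=\infty$ and the function is constant.
\end{itemize}
If $x_j=t_j$, it follows that $g^*(x)=g^*(x^0)$. Monotonicity and induction give $g(x)\ge g(x^0)\ge g^*(x)$.

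If $x_j<t_j$, it follows that $g^*$ is affine on the segment from $x^0$ to $x+\ee_j$. Concavity and induction give
\begin{align*}
g(x)&\ge\frac{g(x^0)+x_j\,g(x+\ee_j)}{x_j+1}\\
&\ge\frac{g^*(x^0)+x_j\,g^*(x+\ee_j)}{x_j+1}=g^*(x).\qedhere
\end{align*}
\end{proof}

For a fixed pattern $E$, write $\iota(E)=I(W_0;X_E)$.

\begin{pro}[Converse]\label{pro:conv}
For every MDS code, failed node and repair scheme, there is an integral layering $a$ with the following property. For every $x\in\cB$, the average of $\iota(E)$ over the patterns of profile $x$ is at most $\Phi_a(x)$.
\end{pro}

\begin{proof}
Let $g(x)$ be the average of $H(X_E\mid W_0)$ over the patterns of profile $x$. To compute it, order the packets of each helper uniformly and independently, and let $E_j$ consist of the first $x_j$ packets.

The increment $g(x+\ee_j)-g(x)$ is the average entropy of packet number $x_j+1$ in the order of helper $j$, given $W_0$ and $X_E$. It is nonnegative. When $x_j+2\le t_j$, symmetry gives the same average for packet number $x_j+2$. Conditioning that packet also on packet number $x_j+1$ can only reduce its entropy, and yields the next increment. Hence $g$ is nondecreasing and concave in each coordinate.

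By the MDS property, $W_0$ and any $m$ helpers are mutually independent. Therefore $h_j(y)=g(y\ee_j)$ is the average unconditional entropy of $y$ packets of helper $j$, and $h_j(1)\le1$. For the same reason, $g(x)=\sum_jh_j(x_j)$ when $x$ has at most $m$ nonzero coordinates.

Finally, $\iota(E)=H(X_E)-H(X_E\mid W_0)$. By subadditivity, its average is at most $\sum_jh_j(x_j)-g(x)$. Apply Lemma~\ref{lem:ext}.
\end{proof}

\subsection{Achieving the upper bound}
\begin{pro}[Achievability]\label{pro:ach}
Let $a$ be an integral layering with rational masses, and let $\alpha>0$ be rational. There is a linear MDS code of node size $\alpha$ in which every node has a linear repair scheme that succeeds on all patterns $E$ with $\Phi_a(x(E))\ge\alpha$.
\end{pro}
\begin{proof}
See Appendix A.
\end{proof}

The construction arranges the repair symbols of a layer in an array with one direction per helper. Each helper encodes its own array along its own direction. The erasures on a link then determine a change of basis in that direction only. Changes of basis in different directions commute, so the new node can bring the data from all helpers to a common basis after seeing the erasures.

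\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a$ be any layering. The function $g=\int\Gamma_\tau\,da$ satisfies the hypotheses of Lemma~\ref{lem:ext}, with $h_j(y)=\int\pi(y,\tau_j)\,da$. Indeed, $\Gamma_\tau$ is affine and nondecreasing in $\pi(x_j,\tau_j)$, which is concave and nondecreasing in $x_j$. For this $g$, the left side of \eqref{eq:ext} is $\Phi_a(x)$. Thus some integral layering $a'$ has $\Phi_{a'}\ge\Phi_a$ on $\cB$, and $C(\cS)$ is the value of \eqref{eq:LP}.

In the symmetric case, first average $a$ over all permutations of the links. This does not decrease $\min_{x\in\cS}\Phi_a(x)$, and it makes the $h_j$ equal. Then $a'$ uses only constant types.

If repair succeeds on $E$, then $\iota(E)=\alpha$. Proposition~\ref{pro:conv} therefore gives $\alpha\le C(\cS)$ for every achievable $\alpha$. Conversely, \eqref{eq:LP} is bounded and has rational coefficients, so it has a rational optimal solution. If its value is positive, Proposition~\ref{pro:ach} attains it. The value zero is trivial.
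\end{proof}

\section{Exact repair versus functional repair}\label{sec:gap}
Let $F(x)$ be the sum of the $r$ smallest coordinates of $x$, and let $F(\cS)=\inf_{x\in\cS}F(x)$. The next statement is the usual network coding result \cite{Dimakis,Wang}, adapted to our model.

\begin{pro}\label{pro:func}
Let $\cS\subseteq\cB$ be nonempty. The largest node size for which the MDS property can be kept through arbitrarily many functional repairs with profiles in $\cS$ is $F(\cS)$. If each arrival is acknowledged before the next transmission, exact repair also has capacity $F(\cS)$.
\end{pro}
\begin{proof}
See Appendix B.
\end{proof}

Let $\rho(n,k)$ be the supremum of $F(\cS)/C(\cS)$ over all $t_1,\dots,t_N$ and all nonempty $\cS\subseteq\cB$ with $F(\cS)>0$. It is the largest penalty for requiring exact repair. By Proposition~\ref{pro:func}, it is also the largest gain that acknowledgments bring to exact repair.

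\begin{thm}\label{thm:gap}
Let $n>k\ge2$ and $\kappa=\min\{k,n-k\}$. Then
\begin{equation}\label{eq:gap}
\ln\kappa-3\le\rho(n,k)\le\ln\kappa+2
\end{equation}
and
\begin{equation}\label{eq:harm}
\rho(n,k)\ge\frac{k-1}{n-1}\sum_{s=1}^{n-k}\frac1s .
\end{equation}
Moreover, $\rho(n,k)>1$ if and only if $n-k\ge2$.
\end{thm}

\begin{proof}
\emph{Upper bound.} By (P2) we may rescale so that $F(\cS)=1$. Put $\theta_0=\max\{1/r,\,1/(em)\}$. For $0<u\le1$, let $\tau(u)$ be the constant type with threshold $\theta(u)=\max\{u,\theta_0\}$. We claim that
\begin{equation}\label{eq:univ}
\int_0^1\varphi_{\tau(u)}(x)\,du\ge1\quad\text{whenever }F(x)\ge1.
\end{equation}
After reordering and decreasing coordinates, we may assume
\[
x_1\le\dots\le x_r=x_{r+1}=\dots=x_N=y,\qquad\sum_{j\le r}x_j=1 .
\]
In particular, $1/r\le y\le1$.

Suppose that $y\ge\theta_0$. For $u\le y$ we have $\theta(u)\le y$, so (P3) gives
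\[
\varphi_{\tau(u)}(x)\ge\sum_{j\le r}\pi(x_j,\theta(u))\ge\sum_{j\le r}\frac{x_j}{y}=\frac1y .
\]
Integrating over $(0,y]$ proves \eqref{eq:univ}. If instead $y<\theta_0$, then $\theta_0=1/(em)$, and (P3) gives $\varphi_{\tau(u)}(x)\ge1/\theta(u)-m$. The integral of this expression over $(0,1/m]$ is $\ln(1/(m\theta_0))=1$, which again proves \eqref{eq:univ}.

Dividing the measure $du$ by $\int_0^1du/\theta(u)=1+\ln(1/\theta_0)$ produces a layering. Hence
\[
\rho(n,k)\le1+\ln\min\{r,em\}\le\ln\kappa+2 .
\]
In particular, $\rho(n,k)=1$ when $r=1$.

\emph{Lower bounds.} Let every helper send $t=r!$ packets. Let $\cS$ consist of the profiles in which, for some $s\in[r]$, exactly $m+s$ links deliver $t/s$ packets each and the others deliver none. Then $F(\cS)=t$.

Put $\psi_s(z)=\Ex(Z-m)^+$, where $Z\sim\Bin(m+s,z)$. Differentiation gives
\[
z\psi_s'(z)=\Ex\big[Z\,\mathbf 1\{Z>m\}\big]\ge(1+m/s)\,\psi_s(z),
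\]
where the inequality uses $Z\le m+s$. Thus $\psi_s(z)z^{-1-m/s}$ is nondecreasing on $(0,1]$. Since $\psi_s(1)=s$, we obtain $\psi_s(z)\le sz^{1+m/s}$.

By Theorem~\ref{thm:main}, we need only constant types. Write their thresholds as $\theta=t/\sigma$ with $\sigma\ge1$. At a profile with parameter $s$, such a type satisfies
\[
\theta\,\varphi_\tau(x)=\frac t\sigma\,\psi_s(\min\{\sigma/s,1\})\le t\,\ell_s(\sigma),
\]
where
\[
\ell_s(\sigma)=\begin{cases}s/\sigma,&s\le\sigma,\\ (\sigma/s)^{m/s},&s\ge\sigma.\end{cases}
\]
The masses obey $\sum_\theta a_\theta/\theta\le1$. Summing the constraints of \eqref{eq:LP} with weights $w_s\ge0$ therefore gives
\begin{equation}\label{eq:dual}
\frac{C(\cS)}t\sum_{s=1}^rw_s\le\sup_{\sigma\ge1}\sum_{s=1}^rw_s\ell_s(\sigma).
\end{equation}
Between consecutive integers, each $\ell_s$ is a positive multiple of a power of $\sigma$, and so is convex in $\ln\sigma$. The supremum may thus be taken over integers $\sigma$. We make three choices of weights.

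First, for $r\ge2$, take $w_1=w_2=1$ and the other weights zero. The supremum is $\max\{1+2^{-m/2},\,3/2\}<2$. Hence $C(\cS)<t$.

Second, take $w_s=1/s$. The terms with $s\le\sigma$ sum to at most $1$. The others sum to at most $\int_\sigma^\infty(\sigma/z)^{m/r}\,dz/z=r/m$. This proves \eqref{eq:harm}.

Third, take $w_s=(1/s-5/m)^+$. We show that the supremum is at most $1$. If $\sigma\ge m/5$, the terms with $s>\sigma$ vanish, and each remaining term is at most $1/\sigma$. If $\sigma<m/5$, split the sum into three parts.
\begin{itemize}
\item The terms with $s\le\sigma$ sum to at most $1-5\sigma/(2m)$.
\item The terms with $\sigma<s\le2\sigma$ sum to at most $\int_\sigma^\infty(\sigma/z)^{m/(2\sigma)}\,dz/z=2\sigma/m$.
\item For $2\sigma<s\le m/5$, put $v=m/s\ge5$. The term is at most $(\sigma/m^2)\,v^22^{1-v}\le2\sigma/m^2$. These terms sum to at most $2\sigma/(5m)$.
\end{itemize}
The total is at most $1$. Now let $s_0=\min\{r,\lfloor m/5\rfloor\}$, so that $s_0+1\ge\kappa/5$. By \eqref{eq:dual},
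\[
\frac t{C(\cS)}\ge\sum_{s=1}^{s_0}\Big(\frac1s-\frac5m\Big)\ge\ln(s_0+1)-1\ge\ln\kappa-3 .\qedhere
\]
\end{proof}

The penalty is already visible at small lengths. For $(n,k)=(14,10)$, inequality \eqref{eq:harm} gives $\rho\ge75/52>1.44$.

\section{Probability of successful repair\\ for the case of random erasures}\label{sec:prob}
Let $E$ now be random and independent of the file. We call the erasures \emph{exchangeable} if patterns with the same profile are equally likely. This holds when packets are erased independently given the erasure probabilities of the links. Those probabilities may themselves be random and dependent, as under slow fading.

Let $\varepsilon(\alpha)$ be the infimum, over MDS codes of node size at least $\alpha$ and their repair schemes, of the largest probability that the repair of a node does not succeed on $E$. Define also
\[
\varepsilon_0(\alpha)=\min_a\,\Pr\big(\Phi_a(x(E))<\alpha\big),
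\]
where $a$ ranges over layerings. The minimum exists because $\cB$ is finite. The next result shows that $\varepsilon_0$ determines the optimal failure probability, up to a constant factor and a shift of $\sqrt T$ packets in the node size.

\begin{pro}\label{pro:outage}
For exchangeable erasures and all $\alpha,\zeta>0$,
\[
\big(1-e^{-2\zeta^2/T}\big)\,\varepsilon_0(\alpha-\zeta)\le\varepsilon(\alpha)\le\varepsilon_0(\alpha).
\]
\end{pro}

\begin{proof}
For the upper bound, take a minimizing $a$ and apply Theorem~\ref{thm:main} to $\{x\in\cB:\Phi_a(x)\ge\alpha\}$. If this set is empty, the bound is trivial.

For the lower bound, fix a code of node size at least $\alpha$, a failed node and a scheme. Take $a$ from Proposition~\ref{pro:conv}. Adding a packet to a pattern increases $\iota$ by an amount in $[0,1]$. Exchanging one received packet for another therefore changes $\iota$ by at most $1$.

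Condition on $x(E)=x$, and draw the received packets one at a time, without replacement on each link. Any two outcomes of the next draw can be coupled by transposing the two packets, so that the final patterns differ by at most one exchange. The Doob martingale of $\iota(E)$ thus has at most $T$ increments, each conditionally confined to an interval of length $1$. By the Azuma--Hoeffding inequality \cite{McD}, $\iota(E)$ exceeds its mean by $\zeta$ or more with probability at most $e^{-2\zeta^2/T}$. Success requires $\iota(E)\ge\alpha$. Hence
\begin{equation}\label{eq:conc}
\Pr(\text{success}\mid x)\le e^{-2\zeta^2/T}\quad\text{if }\Phi_a(x)\le\alpha-\zeta .
\end{equation}
Averaging over $x$ completes the proof.
\end{proof}

Next, let every helper send $t$ packets. Suppose that all erasures are independent, with probability $p_j$ on link $j$. The designer knows only that $\mathbf p=(p_1,\dots,p_N)$ lies in a nonempty set $\cP\subseteq[0,1]^N$. Write $C_\cP=C(\{\mathbf 1-\mathbf p:\mathbf p\in\cP\})$.

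\begin{col}[Unknown erasure probabilities]\label{col:compound}
Let $t\to\infty$. If $R<C_\cP$, there are MDS codes with $\alpha\ge Rt$ whose probability of exact-repair failure tends to zero uniformly on $\cP$. If $R>C_\cP$, then for all codes and schemes with $\alpha\ge Rt$, the supremum of this probability over $\cP$ tends to one.
\end{col}

\begin{proof}
Call $x\in\cB$ typical for $\mathbf p$ if $\|x-t(\mathbf 1-\mathbf p)\|_1\le Nt^{2/3}$. By Chebyshev's inequality, $x(E)$ is typical with probability tending to one, uniformly in $\mathbf p$. Let $\cS_t$ be the set of profiles that are typical for some $\mathbf p\in\cP$. Properties (P1) and (P2) give $C(\cS_t)\ge tC_\cP-Nt^{2/3}$. Theorem~\ref{thm:main} now proves the first claim.

For the second, take $a$ from Proposition~\ref{pro:conv}. By (P2), some $\mathbf p\in\cP$ has $\Phi_a(t(\mathbf 1-\mathbf p))\le tC_\cP+1$. By (P1), all its typical profiles have $\Phi_a(x)\le tC_\cP+o(t)$. Apply \eqref{eq:conc} with $\zeta=(R-C_\cP)t/2$.
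\end{proof}

By (P2), the sets used in Theorem~\ref{thm:gap} can be rescaled into sets of erasure probabilities. The logarithmic gap therefore persists when a vanishing failure probability is allowed.

Finally, consider the channel model of \cite{Gerami}, in which all links have the same known erasure probability $p$. Here exact repair loses nothing, even in the exponent. Let
\[
D(\mu)=\mu\ln\frac{\mu}{1-p}+(1-\mu)\ln\frac{1-\mu}{p}.
\]

\begin{thm}[Known erasure probability]\label{thm:exp}
Let every helper send $t$ packets, erased i.i.d.\ with probability $p\in(0,1)$. For $0<R<r(1-p)$,
\[
\Pr\big(\Bin(rt,1-p)<Rt\big)\le\varepsilon(Rt)\le2^{n-1}e^{-rtD(R/r)} .
\]
Consequently, $-t^{-1}\ln\varepsilon(Rt)\to rD(R/r)$ as $t\to\infty$. The lower bound also holds for functional repair, and for every other fixed division of the $Nt$ packets among the helpers.
\end{thm}

\begin{proof}
The $r$ helpers that send the fewest packets send at most $rt$ in total. If fewer than $\alpha$ of these arrive, the new node and the other $m$ helpers cannot determine the file. This proves the lower bound.

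For the upper bound, put $\mu=R/r$ and
\[
\lambda=\ln\frac{(1-p)(1-\mu)}{p\mu}>0,\qquad
\theta=t\Big(\mu+\frac{D(\mu)}\lambda\Big).
\]
Then $\lambda\theta=t\ln((1-\mu)/p)$ and $\Ex\,e^{-\lambda x_j}=(p/(1-\mu))^t$. Hence
\[
\Ex\,e^{\lambda(\theta-x_j)^+}\le1+\Ex\,e^{\lambda(\theta-x_j)}=2 .
\]
Let $a$ place mass $\theta$ on the constant type with threshold $\theta$. This is a layering, and (P3) gives
\[
\Phi_a(x)\ge r\theta-\sum_{j=1}^N(\theta-x_j)^+ .
\]
By Markov's inequality and the independence of the links,
\[
\Pr(\Phi_a(x)<Rt)\le2^Ne^{-\lambda(r\theta-Rt)}=2^Ne^{-rtD(\mu)} .
\]
Apply Proposition~\ref{pro:outage}. The binomial tail has the same exponent by Cram\'er's theorem.
\end{proof}

For comparison, apply the schemes of \cite[Sec.~V]{Gerami} to an MDS code with repair degree $d_1$. They need $\alpha/(d_1-k+1)$ packets on each of $d_1$ links. When $(r-1)(1-p)<R<r(1-p)$, a vanishing failure probability forces $d_1=n-1$. A shortfall on a single link then causes failure, and the exponent is $D(R/r)$. The optimal exponent is $r$ times as large.

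\section{Conclusions}\label{sec:con}
We determined the capacity of single-node exact repair of MDS codes over erasure links without feedback, for every requirement stated in terms of received packet counts. For i.i.d.\ erasures of known probability, exact repair meets the cut-set bound in both rate and exponent. When the qualities of the links are unknown, it can lose a factor of $\ln\min\{k,n-k\}+O(1)$, and no more.

The optimal codes use large fields and exponentially long packets. Their storage code is explicit, but their repair coefficients come from an existence argument. The capacity with short packets remains open. So does the optimum for burst models in which the positions of the losses can be exploited.

\appendix
\subsection{Proof of Proposition~\ref{pro:ach}}
For a type $\tau$, let $J_\tau=\{j:\tau_j<\infty\}$ and $P_\tau=\prod_{j\in J_\tau}\tau_j$. Choose a positive integer $K$ such that $L=K\alpha$ and all the numbers $Ka_\tau/P_\tau$ are integers. We work over $\mathrm{GF}(q)$ with $q>2^TL$. Note that $q>nL$ and $q>\max_jt_j$.

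\emph{Step 1: the storage code.} We use the construction of \cite[Sec.~III]{YeBarg} with $L$ points per node. Take $nL$ distinct field elements $\lambda_{i,l}$, with $i\in[n]$ and $l\in[L]$. Node $i$ stores the $L^n$ symbols $c_{i,b}$, $b\in[L]^n$, subject to
\[
\sum_{i=1}^n\lambda_{i,b_i}^s\,c_{i,b}=0,\qquad0\le s<r,\quad b\in[L]^n .
\]
For each $b$ these checks form a Vandermonde matrix, so the code is MDS.

Suppose that node $f$ fails. Fixing the digits $b_i$ for $i\ne f$ selects a \emph{slice}, which has $L$ symbols in each node. We repair the $L^{n-1}$ slices separately. In one slice, write $\mathbf c_0\in\mathrm{GF}(q)^L$ for the lost column and $\mathbf c_j$ for the column of helper $j$. The evaluation point of helper $j$ is constant on the slice; call it $\lambda_j$. Put $\Lambda=\mathrm{diag}(\lambda_{f,1},\dots,\lambda_{f,L})$. The checks say that
\begin{equation}\label{eq:check}
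Q(\Lambda)\mathbf c_0+\sum_{j=1}^NQ(\lambda_j)\mathbf c_j=0
\end{equation}
for every polynomial $Q$ of degree less than $r$.

\emph{Step 2: the packets.} For each $\tau$, take $Ka_\tau/P_\tau$ disjoint copies of the grid $\prod_{j\in J_\tau}[\tau_j]$. Let $\Omega$ be the disjoint union of all these grids. To every $\omega\in\Omega$ attach a row vector $\mathbf v_\omega\in\mathrm{GF}(q)^L$, to be chosen in Step~5. Also fix distinct field elements $\xi_i$, for $1\le i\le\max_jt_j$.

Consider a grid of type $\tau$ with $j\in J_\tau$, and a line $\omega^{(1)},\dots,\omega^{(\tau_j)}$ of this grid in direction $j$. For each such line, helper $j$ places in its $i$th packet the symbol
\begin{equation}\label{eq:packet}
\sum_{l=1}^{\tau_j}\xi_i^{\,l-1}\,\mathbf v_{\omega^{(l)}}\mathbf c_j .
\end{equation}
There are $\sum_\tau Ka_\tau/\tau_j\le K$ such lines. After padding, a packet has $K$ symbols per slice, or $KL^{n-1}$ in all. The node size is therefore $L/K=\alpha$ packets.

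\emph{Step 3: alignment after the erasures.} Fix a pattern $E$ whose profile $x$ satisfies $\Phi_a(x)\ge\alpha$. Consider a grid of type $\tau$. For each $j\in J_\tau$, choose an invertible $\tau_j\times\tau_j$ matrix $G_j$ whose first $\min\{x_j,\tau_j\}$ rows are of the form $(1,\xi_i,\dots,\xi_i^{\tau_j-1})$, for distinct $i\in E_j$. This is possible because such rows are independent. For $\omega$ in the grid, define
\begin{equation}\label{eq:basis}
\mathbf v'_\omega=\sum_\eta\Big(\prod_{j\in J_\tau}G_j(\omega_j,\eta_j)\Big)\mathbf v_\eta ,
\end{equation}
where $\eta$ runs over the same grid. The map $(\mathbf v_\omega)\mapsto(\mathbf v'_\omega)$ is invertible, since on each grid it is a Kronecker product of invertible matrices.

Let $A_\omega=\{j\in J_\tau:\omega_j\le x_j\}$. For every $j\in A_\omega$, the new node can compute $\mathbf v'_\omega\mathbf c_j$. Indeed, multiply \eqref{eq:basis} by $\mathbf c_j$ and sum over $\eta_j$ first. Each inner sum is a received symbol of the form \eqref{eq:packet}.

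Put $\nu_\omega=(|A_\omega|-m)^+$. For a uniform point $\omega$ of the grid, the events $\omega_j\le x_j$ are independent and have probabilities $\pi(x_j,\tau_j)$. The average of $\nu_\omega$ over the grid is thus $\varphi_\tau(x)$, and
\begin{equation}\label{eq:count}
\sum_{\omega\in\Omega}\nu_\omega=K\Phi_a(x)\ge L .
\end{equation}

\emph{Step 4: equations in the lost column.} If $\nu_\omega\ge1$, the polynomial $Q_\omega(z)=\prod_{j\in[N]\setminus A_\omega}(z-\lambda_j)$ has degree $r-\nu_\omega$. Apply \eqref{eq:check} to $z^sQ_\omega(z)$ and multiply by $\mathbf v'_\omega$. The helpers outside $A_\omega$ drop out. The new node therefore learns
\begin{equation}\label{eq:rows}
\mathbf v'_\omega Q_\omega(\Lambda)\Lambda^s\,\mathbf c_0,\qquad0\le s<\nu_\omega .
\end{equation}

\emph{Step 5: one choice for all patterns.} The coefficient matrix of \eqref{eq:rows} has entries that are linear forms in the coordinates of the $\mathbf v_\omega$. We show that one of its $L\times L$ minors is a nonzero polynomial.

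Order $\Omega$, and put $o_\omega=\sum_{\eta<\omega}\nu_\eta$. Each $Q_\omega(\Lambda)$ is invertible, because all evaluation points are distinct. Since \eqref{eq:basis} is invertible, we can specialize the $\mathbf v_\omega$ so that
\[
\mathbf v'_\omega=(1,\dots,1)\,\Lambda^{o_\omega}Q_\omega(\Lambda)^{-1}\quad\text{whenever }\nu_\omega\ge1 .
\]
By \eqref{eq:count}, the rows of the matrix then include $(1,\dots,1)\Lambda^s$ for $s=0,\dots,L-1$. These form a nonsingular Vandermonde matrix.

Each required pattern thus gives a nonzero minor of degree at most $L$. There are at most $2^T$ patterns. The product of these minors is a nonzero polynomial of degree less than $q$, so it is nonzero at some point over $\mathrm{GF}(q)$. Fix the $\mathbf v_\omega$ at such a point. They do not depend on $E$, and \eqref{eq:rows} determines $\mathbf c_0$ for every required pattern. Doing this for every failed node and every slice completes the proof. \hfill$\square$

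\subsection{Proof of Proposition~\ref{pro:func}}
Fix a pattern of profile $x$. The new node and the $m$ helpers with the largest $x_j$ must determine the file. Their contents are functions of the contents of those $m$ helpers and of $F(x)$ further packets. Hence $k\alpha\le m\alpha+F(x)$, with or without acknowledgments. It remains to achieve the integer $\alpha=F(\cS)$, which we may assume to be positive.

For functional repair, let a packet be one symbol of $\mathrm{GF}(q)$, and suppose that the current code is linear and MDS. Treat the helpers' coding coefficients as indeterminates. For each pattern with profile in $\cS$, use further indeterminates for the $\alpha$ combinations of received packets that the new node stores.

Fix such a pattern and any $m$ helpers. Modulo the linear forms stored by these helpers, the forms on the file make up a space of dimension $\alpha$. By the MDS property, each of the other $r$ helpers spans this quotient. Together they deliver at least $\alpha$ packets. The indeterminates can therefore be specialized so that the new node spans the quotient, and the corresponding determinant is a nonzero polynomial of degree at most $2\alpha$. There are at most $2^{T+N}$ such determinants. If $q>2^{T+N+1}\alpha$, some assignment makes all of them nonzero, and the repaired code is again linear and MDS. The bound on $q$ does not depend on the number of repairs.

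For exact repair with acknowledgments, use the code of Appendix A with $K=1$ and $L=\alpha$. Helper $j$ repeats the packet that carries $\mathbf v_1\mathbf c_j$ for every slice until it arrives. It then does the same with $\mathbf v_2\mathbf c_j$, and so on. The new node receives $\mathbf v_i\mathbf c_j$ for all $j$ in $A_i=\{j:x_j\ge i\}$. Since $\sum_i(|A_i|-m)^+=F(x)\ge L$, Steps 4 and 5 apply with $\mathbf v'_i=\mathbf v_i$. \hfill$\square$

\end{document}
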